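\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\s}{\bm s}
\newcommand{\X}{\bm X}
\DeclareMathOperator{\tr}{tr}

\title{Polynomial time estimation of high dimensional\\ Gamma convolutions at any fixed resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate Gamma convolution is a sum of $n$ vectors of $\R^d$, the atoms of its Thorin measure, multiplied by independent Gamma variables. Suppose that the data, possibly blurred by Gaussian noise, are scaled so that the atoms and the covariance matrix have norm at most one. For $\delta\le\eps\le1/2$, we recover the Thorin measure outside the ball of radius $\eps$, up to displacements $\eps$ and a mass $\delta$, with $d^C(n/\delta)^{C/\eps}$ observations and arithmetic operations. No separation, rank condition or minimal shape is assumed, and $n$ may be much larger than $d$. For small $\eps$ and large enough $n$, every estimator needs $\delta^{-c/\eps}$ observations, up to a constant factor. Under the same scaling, the distribution itself can be estimated in polynomial time, to any fixed multiple of $\sqrt d$ in Wasserstein distance. The algorithm applies random projections to compressed cumulants of logarithmic order.
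\end{abstract}

\section{Introduction}

Generalized Gamma convolutions go back to the work of Thorin~\cite{thorin} on infinite divisibility, and their theory was developed by Bondesson~\cite{bondesson92}. In the multivariate class~\cite{bondesson09,perez}, the basic model is
\begin{equation}\label{eq:model}
\X=G_1\s_1+\dots+G_n\s_n,
\end{equation}
where the $\s_i$ are vectors of $\R_+^d$ and the $G_i$ are independent Gamma variables with shapes $\alpha_i$ and unit scale. The Thorin measure $\nu=\sum\alpha_i\delta_{\s_i}$ lists the risk factors of $\X$. It gives the law of every portfolio and of every convolution root, and it is what one wants to learn from data.

The first estimator of $\nu$~\cite{lmmr} matches Laguerre coefficients, which are too numerous beyond a few dimensions. Laverny~\cite{laverny} replaced them by cumulants of random univariate projections, fitted by a particle gradient descent, and ran experiments up to $d=2000$. Each iteration of this method is cheap. Its convergence theorem, however, concerns a flow whose initial particles fill the space, and bounds neither their number nor the sample size by a polynomial. A kernel approach has since been proposed in~\cite{gonin}. To our knowledge, the question behind these works has remained open: can a high dimensional Gamma convolution be estimated at a polynomial total cost?

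For $n>d$ this is an overcomplete source separation problem, and the general methods for such problems need further assumptions. Tensor decompositions~\cite{gvx} cost $d^{O(p)}$, where $p$ is an order at which the tensors $\s_i^{\otimes p}$ are robustly independent. Even for well separated atoms, $p$ can be of order $\ln n$. The polynomial time guarantees of sum-of-squares methods for worst-case dictionaries~\cite{bks,mss} assume a bounded frame constant, which forces $n=O(d)$. The sparse moment problem can be solved without separation~\cite{fanli}, from moments known to a precision exponential in $n$. The closest results concern mixtures, for which Liu and Li~\cite{liuli} and Diakonikolas and Kane~\cite{dk} handle moments of logarithmic order implicitly, in polynomial time; see also~\cite{dodao} on Gaussian location mixtures. An observation from a mixture involves one atom, whereas an observation from~\eqref{eq:model} superposes all of them.

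We answer the question positively at any fixed resolution, measured relative to the size of the atoms and of the covariance matrix. The atoms can be arbitrarily many, arbitrarily close to each other and arbitrarily light. The degree of the polynomial cost is proportional to the inverse of the resolution. We show that this cannot be avoided when masses of order $1/n$ must be detected.

Our starting point is a formula of Good~\cite{good}, which writes a cumulant tensor as the mean of a rank one tensor. We prove that the variance of this statistic has a dimension-free bound, whose factorial growth is compensated by that of the Gamma cumulants. This allows the iterated projections of~\cite{liuli,dk}, which are close to tensor trains~\cite{oseledets} and to matrix product state tomography~\cite{cramer}, to be run on the Thorin measure itself. We then reweight this measure by products of squared Gaussian projections, an idea from~\cite{bks}. A multiscale version of this reweighting recovers masses as well as positions, without separation.

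Here is the plan of the article.
\begin{itemize}
\item Section~\ref{sec:results} describes the model and states the guarantees.
\item Sections~\ref{sec:moments} and~\ref{sec:compression} estimate and compress the Thorin moments. Section~\ref{sec:projections} turns them into a measure.
\item Section~\ref{sec:limits} proves two lower bounds, and Section~\ref{sec:conclusion} discusses what is left open. The appendices prove two extensions of the main theorem.
\end{itemize}

\section{Normalized Gamma convolutions}\label{sec:results}

\begin{remark}[Notations]
We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the operator and trace norms, and $\preceq$ for the order on symmetric matrices. The total variation norm of a measure is $|\mu|$, the closed $\eps$-neighborhood of a set is $A^\eps$, and $W_2$ is the quadratic Wasserstein distance. The letters $C,c$ stand for positive absolute constants that may vary. Costs are counted in real arithmetic. A Gaussian draw costs one operation, and a symmetric matrix is diagonalized at cubic cost.
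\end{remark}

Let $\B$ be either the unit ball of $\R^d$ or its intersection with $\R_+^d$. The second choice corresponds to Bondesson's class. The first one also covers signed sources: a Laplace source, for instance, is a pair of atoms $\pm\s$. For $\nu=\sum\alpha_i\delta_{\s_i}$, we denote by $\mathcal G_d(\nu)$ the law of $\sum G_i\s_i$.

\begin{definition}[$\mathcal C_{d,n}$]
A random vector $\X$ belongs to $\mathcal C_{d,n}$, with Thorin measure $\nu$, if
\[
\X=\sum_iG_i\s_i+\bm W\qquad\text{and}\qquad\V(\X)\preceq I,
\]
where $\nu=\sum\alpha_i\delta_{\s_i}$ has at most $n$ atoms, all in $\B\setminus\{\bm0\}$, and $\bm W$ is an independent Gaussian vector with unknown mean and covariance, possibly zero.
\end{definition}

\begin{remark}[The normalization]
Every Gamma convolution with $n$ atoms belongs to $\mathcal C_{d,n}$ after division by a number $\rho\ge\max(\max_i\|\s_i\|,\|\V(\X)\|_{\rm op}^{1/2})$. We take such a bound as given. In the original units, the resolution $\eps$ below is therefore $\eps\rho$. Only the operator norm of the covariance is constrained, and its trace can be $d$. For example, any tight frame of $n$ unit vectors with shapes $d/n$ is admissible, and an observation then contains on average of the order of $d$ sources larger than one.

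For positive noiseless data with very large atoms, one can also use the shifted parametrization of~\cite{lmmr,laverny}. Choose the unit so that $\E e^{-\langle\bm1,\X\rangle}\ge e^{-1}$, and keep each observation with probability $e^{-\langle\bm1,\X\rangle}$. The retained data have the same shapes, and atoms $\bm x_i=\s_i/(1+\langle\bm1,\s_i\rangle)$. They belong to $\mathcal C_{d,n}$, since $\sum\alpha_i\|\bm x_i\|^2\le\sum\alpha_i\ln(1+\langle\bm1,\s_i\rangle)\le1$.
\end{remark}

An atom of fixed shape has a vanishing effect as it approaches the origin. We therefore use a Lévy--Prokhorov criterion that allows such atoms to be missed.

\begin{definition}[Accuracy]
A measure $\hat\nu$ is $(\eps,\delta)$-accurate for $\nu$ if, for all Borel sets $A$,
\[
\hat\nu(A)\le\nu(A^\eps)+\delta\qquad\text{and}\qquad\nu\big(A\cap\{\|\s\|\ge\eps\}\big)\le\hat\nu(A^\eps)+\delta.
\]
\end{definition}

\begin{theorem}[Estimation of the Thorin measure]\label{thm:main}
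Let $0<\delta\le\eps\le1/2$. There is a randomized algorithm which, given $n,\eps,\delta$ and i.i.d.\ observations of any $\X\in\mathcal C_{d,n}$, uses at most
\[
d^C(n/\delta)^{C/\eps}
\]
observations and operations, and returns a finitely atomic positive measure $\hat\nu$ on $\B$. With probability at least $0.9$, the following statements hold.
\begin{enumerate}
\item[(i)] The measure $\hat\nu$ is $(\eps,\delta)$-accurate for $\nu$.
\item[(ii)] If all atoms of $\nu$ have norm at least $\eps$, then $W_2(\mathcal G_d(\hat\nu),\mathcal G_d(\nu))\le\eps\sqrt{|\nu|}+\delta$.
\item[(iii)] If, in addition, they are more than $2\eps$ apart, then $W_2(\mathcal G_d(\hat\nu),\mathcal G_d(\nu))\le\delta$, and $|\int f\,d(\hat\nu-\nu)|\le\delta$ for every $1$-Lipschitz function $f$ bounded by $1$.
\end{enumerate}
\end{theorem}

The atoms that are too small to be located can be replaced by a Gaussian term. This gives an estimator of the law on the whole class.

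\begin{theorem}[Estimation of the distribution]\label{thm:law}
Let $0<\eps\le1/4$ and $\X\in\mathcal C_{d,n}$. With $d^C(n/\eps)^{C/\eps}$ observations and operations, one can compute the parameters of a vector $\hat\X$, the sum of a Gamma convolution and an independent Gaussian vector, such that $W_2(\hat\X,\X)\le C\eps^{1/9}\sqrt d$ with probability at least $0.9$.
\end{theorem}

For isotropic data, $\sqrt d$ is the root mean square of $\|\X-\E\X\|$, so that this is a relative error. Finally, the sources need not be Gamma distributed.

\begin{theorem}[Non-parametric sources]\label{thm:rays}
The cost bound and point (i) of Theorem~\ref{thm:main} remain true if the $n$ sources are unknown univariate generalized Gamma convolutions, that is, if $\nu$ is carried by $n$ rays, provided that $\nu$ is still carried by $\B$ and $\V(\X)\preceq I$.
\end{theorem}

\section{Thorin moments of high order}\label{sec:moments}

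\begin{definition}[Thorin moments]
For $p\ge2$, let $\bm\tau_p=\int\s^{\otimes p}\,\nu(d\s)$.
\end{definition}

The $p$-th cumulant of $G_i$ is $(p-1)!\,\alpha_i$. Hence the cumulant tensors of $\X$ satisfy
\begin{equation}\label{eq:cumulants}
\bm\tau_2\preceq\bm\kappa_2\preceq I,\qquad\bm\kappa_p=(p-1)!\,\bm\tau_p\quad(p\ge3).
\end{equation}
In particular $\alpha_i\|\s_i\|^2\le1$ for each $i$, and
\begin{equation}\label{eq:mass}
\int\|\s\|^2\,\nu(d\s)\le\min(n,d).
\end{equation}
Given independent copies $\X_1,\dots,\X_p$ of $\X$, set
\[
\bm Y_p=\sum_{a=1}^p\omega^a\X_a,\qquad\omega=e^{2\mathrm i\pi/p}.
\]
The first assertion below is Good's formula~\cite{good}.

\begin{property}[Dimension-free variance]\label{prop:variance}
For $p\ge3$, we have $\E\bm Y_p^{\otimes p}=p!\,\bm\tau_p$. Moreover, for every real tensor $\bm U$ of order $p$,
\[
\E\Big|\Big\langle\bm U,\frac{\bm Y_p^{\otimes p}}{p!}-\bm\tau_p\Big\rangle\Big|^2\le27^p\,\|\bm U\|^2.
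\]
\end{property}

\begin{proof}
By independence and multilinearity, the joint cumulant tensor of $q$ copies of $\bm Y_p$ and $q'$ copies of its conjugate is $\sum_a\omega^{a(q-q')}\bm\kappa_{q+q'}$. It equals $p\,\bm\kappa_{q+q'}$ if $q\equiv q'$ modulo $p$, and vanishes otherwise. In the expansion of $\E\bm Y_p^{\otimes p}$ over partitions, only the partition with one block survives. It gives $p\,\bm\kappa_p=p!\,\bm\tau_p$.

Now expand $\E|\langle\bm U,\bm Y_p^{\otimes p}\rangle|^2$ over the partitions of $p$ plain and $p$ conjugate indices. One surviving partition separates the plain indices from the conjugate ones, and gives the squared mean. In every other surviving partition, each block has the same number $q$ of indices of both kinds.

View the cumulant of such a block as an operator on $(\R^d)^{\otimes q}$. Since $\s\s^\top\preceq I$ on $\B$,
\[
0\preceq\int(\s\s^\top)^{\otimes q}\,\nu(d\s)\preceq\bm\tau_2\otimes I^{\otimes(q-1)}\preceq I.
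\]
By~\eqref{eq:cumulants}, $\|\bm\kappa_{2q}\|_{\rm op}\le(2q-1)!$ for all $q\ge1$. The term of a partition $\pi$ is
\[
\Big\langle\bm U',\Big(\bigotimes_{B\in\pi}p\,\bm\kappa_{|B|}\Big)\bm U''\Big\rangle,
\]
where $\bm U'$ and $\bm U''$ are obtained from $\bm U$ by permuting indices. It is thus at most $\|\bm U\|^2\prod_Bp\,(|B|-1)!$.

Summing this product over all partitions of $2p$ points counts the permutations of these points with a weight $p$ per cycle. The total is $p(p+1)\cdots(3p-1)\le(3p)!/p!$. We conclude with $(3p)!/(p!)^3\le27^p$.
\end{proof}

The roots of unity remove all contractions of $\bm U$ with itself, which would have produced powers of $\tr\V(\X)$. Thanks to the factor $(p-1)!$ in~\eqref{eq:cumulants}, the remaining bound is only exponential in $p$. It is therefore polynomial in $n$ when $p$ is of order $\ln n$.

\section{Compression of the moment matrix}\label{sec:compression}

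The tensor $\bm\tau_p$ is still too large to be stored. We compress it by the iterated projections of~\cite{liuli,dk}. Let $\bm e_0,\dots,\bm e_d$ be the basis of $\R^{d+1}$, and write $\s^\circ=(0,\s)$ and $\tilde\s=(1,\s)=\bm e_0+\s^\circ$.

\begin{definition}[Moment matrices]
For $j\ge2$, let
\[
\phi_j(\s)=\s^\circ\otimes\s^\circ\otimes\tilde\s^{\otimes(j-2)},\qquad R_j=\int\phi_j(\s)\phi_j(\s)^\top\,\nu(d\s).
\]
\end{definition}

The matrix $R_j$ is positive semidefinite, has rank at most $n$, and has trace at most $2^jn$ by~\eqref{eq:mass}. It only involves Thorin moments of orders $4$ to $2j$, which the Gaussian noise does not affect. For symmetric matrices $Q_3,\dots,Q_k$,
\begin{equation}\label{eq:integrals}
\tr\big(R_k\,(I\otimes I\otimes Q_3\otimes\dots\otimes Q_k)\big)=\int\|\s\|^4\prod_{l=3}^k\tilde\s^\top Q_l\tilde\s\;\nu(d\s).
\end{equation}

\begin{algo}[Compression]\label{algo:compression}
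Set $\Pi_1=I_{d+1}$. For $j=2,\dots,k$:
\begin{enumerate}
\item From fresh observations, compute a symmetric estimate $\hat B_j$ of
\[B_j=(\Pi_{j-1}\otimes I)R_j(\Pi_{j-1}\otimes I)^\top.\]
\item Let the rows of $U_j$ be orthonormal eigenvectors of $\hat B_j$ for its $n$ largest eigenvalues, or for all of them if there are fewer. Put $\Pi_j=U_j(\Pi_{j-1}\otimes I)$.
\end{enumerate}
The output is $\hat R=\Pi_k^\top(U_k\hat B_kU_k^\top)\Pi_k$. Only $U_2,\dots,U_k$ and $\hat B_k$ are stored.
\end{algo}

\begin{property}[Accuracy of the compression]\label{prop:compression}
Let $0<\eta\le1/2$. Algorithm~\ref{algo:compression} can be run with $C^k(nd/\eta)^C$ observations and operations, so that $\|\hat R-R_k\|_1\le\eta$ with probability at least $0.99$. Any trace $\tr(\hat R\,(Q_1\otimes\dots\otimes Q_k))$ can then be computed in $Ck(nd)^C$ operations.
\end{property}

\begin{proof}
We first describe step 1. Expanding each $\tilde\s=\bm e_0+\s^\circ$ writes $R_j$ as a sum of at most $4^j$ tensors of order $2j$. Each of them has some $\bm\tau_p$, $4\le p\le2j$, in $p$ of its positions and $\bm e_0$ in the others. Replace $\bm\tau_p$ by $\bm Y_p^{\otimes p}/p!$, apply $\Pi_{j-1}\otimes I$ on both sides, and take the real part. Each summand is a tensor product of vectors, so its image is computed by applying $U_2,U_3,\dots$ in turn. All matrices involved have size at most $D=(d+1)\max(n,d+1)$.

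The rows of $\Pi_{j-1}$ are orthonormal. Each entry of $B_j$ is therefore the scalar product of $R_j$ with a unit tensor, which is independent of the fresh observations. By Property~\ref{prop:variance}, its estimate is unbiased, with standard deviation at most $4^j27^j$. Averaging $C^kD^2\zeta^{-2}$ copies and symmetrizing, we obtain $\|\hat B_j-B_j\|\le\zeta$ for all $j$ with probability at least $0.99$. Assume that this event holds.

Let $P_j=\Pi_j^\top\Pi_j$, an orthogonal projection, and
\[
\ell_j=\int\|(I-P_j)\phi_j\|^2\,d\nu=\tr R_j-\tr(U_jB_jU_j^\top).
\]
Since $B_j$ has rank at most $n$, the maximal property of the leading eigenvectors gives
\[
\tr(U_jB_jU_j^\top)\ge\tr(U_j\hat B_jU_j^\top)-n\zeta\ge\tr B_j-2n\zeta.
\]
Moreover $B_2=R_2$, and $\tr R_j-\tr B_j\le2\ell_{j-1}$ for $j\ge3$, because $\|\tilde\s\|^2\le2$. Thus $\ell_2\le2n\zeta$ and $\ell_j\le2\ell_{j-1}+2n\zeta$, which yields $\ell_k\le2^kn\zeta$.

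For any vector $\phi$ and orthogonal projection $P$, we have $\|\phi\phi^\top-P\phi\phi^\top P\|_1\le2\|\phi\|\,\|(I-P)\phi\|$. By the Cauchy--Schwarz inequality,
\[
\|\hat R-R_k\|_1\le\|\hat R-P_kR_kP_k\|_1+2\sqrt{\ell_k\tr R_k}\le n\zeta+2^{k+1}n\sqrt\zeta.
\]
This is at most $\eta$ for $\zeta=(\eta\,2^{-k-2}/n)^2$.

Finally, the recursion $F_1=Q_1$, $F_j=U_j(F_{j-1}\otimes Q_j)U_j^\top$ computes $F_k=\Pi_k(Q_1\otimes\dots\otimes Q_k)\Pi_k^\top$. The required trace is $\tr(U_k\hat B_kU_k^\top F_k)$.
\end{proof}

\section{Localization through random projections}\label{sec:projections}

By~\eqref{eq:integrals}, we can now integrate products of quadratic polynomials against $\|\s\|^4\nu$. We will build a random non-negative polynomial whose mean is almost one everywhere, but which concentrates the measure in a small ball. The mass and barycenter of the reweighted measure then give one atom of the estimator.

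Fix an integer $b\ge2$. We denote by $T_m$ the Chebyshev polynomials.

\begin{property}[A polynomial cutoff]\label{prop:cutoff}
For $0<r\le1$, there is an explicit polynomial $H_r(t)$, of degree at most $16b/r$ and divisible by $t^b$, such that
\[
0\le H_r(t)\le\min(1,52\,t/r^2)\ \text{ on }[0,5],\qquad H_r(t)\ge1-e^{-b/4}\ \text{ on }[r^2,5].
\]
The absolute values of its coefficients sum to at most $6^{16b/r}$.
\end{property}

\begin{proof}
Let $m=\lceil3/r\rceil\le4/r$ and
\[
h(t)=1-\frac{T_m(1+(r^2-t)/5)^2}{T_m(1+r^2/5)^2}.
\]
Recall that $|T_m|\le1$ on $[-1,1]$, and that $T_m(1+x)$ is increasing and at least $1+m^2x$ for $x\ge0$. Hence $h(0)=0$, $0\le h\le1$ on $[0,5]$, and $h\ge3/4$ on $[r^2,5]$. The inequality of the Markov brothers gives $|h'|\le\frac25(2m)^2\le26/r^2$ on $[0,5]$. Put
\[
H_r=\sum_{j=b}^{2b}\binom{2b}{j}h^j(1-h)^{2b-j}.
\]
This polynomial is divisible by $h^b$. On $[0,5]$, it is the probability that a binomial variable with parameters $(2b,h)$ is at least $b$. It is thus at most $\min(1,2h)$, and Hoeffding's inequality gives the lower bound. Lastly, the coefficients of a polynomial of degree $D$ bounded by one on $[0,1]$ are dominated by those of $T_D(2t-1)$, whose absolute values sum to $T_D(3)\le6^D$.
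\end{proof}

\begin{definition}[Random weights]
For a center $\bm v\in\B$ and a radius $0<r\le1$, let $A$ be the matrix such that $A\tilde\s=(r,\s-\bm v)$ for all $\s$. Draw independent standard Gaussian vectors $\bm g_1,\dots,\bm g_b$ in $\R^{d+1}$, and set
\[
w(\s)=\frac{H_r(\|A\tilde\s\|^2)}{\|A\tilde\s\|^{2b}}\prod_{l=1}^b\langle\bm g_l,A\tilde\s\rangle^2.
\]
\end{definition}

We have $A^\top A\preceq3I$, and $\|A\tilde\s\|^2\in[r^2,5]$ for $\s\in\B$. The function $w$ is a polynomial, non-negative on $\B$.

\begin{property}[The weights separate atoms]\label{prop:weights}
There is an absolute constant $c_0\in(0,1/4]$ such that, with $\theta=e^{-c_0b}$ and for all $\s,\s'\in\B$:
\begin{enumerate}
\item[(i)] $1-\theta\le\E w(\s)\le1$ and $\E w(\s)^2\le3^b$;
\item[(ii)] if $\|\s-\bm v\|\le r$ and $\|\s-\s'\|\ge r/4$, then $\E\sqrt{w(\s)w(\s')}\le\theta$.
\end{enumerate}
\end{property}

\begin{proof}
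With the unit vector $\bm u=A\tilde\s/\|A\tilde\s\|$, we have $w(\s)=H_r(\|A\tilde\s\|^2)\prod_l\langle\bm g_l,\bm u\rangle^2$. This gives (i).

For (ii), let $\bm x=(\s-\bm v)/r$, define $\bm x'$ and $\bm u'$ in the same way from $\s'$, and put $a=\|\bm x-\bm x'\|\ge1/4$. Then $\|\bm x\|\le1$ and $\|\bm x'\|\le5a$, so that
\[
1-\langle\bm u,\bm u'\rangle^2=\frac{a^2+\|\bm x\|^2\|\bm x'\|^2-\langle\bm x,\bm x'\rangle^2}{(1+\|\bm x\|^2)(1+\|\bm x'\|^2)}\ge\frac1{82}.
\]
The quantity $\E|\langle\bm g_1,\bm u\rangle\langle\bm g_1,\bm u'\rangle|$ is a continuous function of $\langle\bm u,\bm u'\rangle$ alone, and is smaller than one on $(-1,1)$. Here it is therefore at most $e^{-c}$. We multiply over $l$ and take $c_0=\min(c,1/4)$.
\end{proof}

We remove the neighborhood of the origin by setting
\[
\mu(d\s)=H_\eps(\|\s\|^2)\,\nu(d\s).
\]
By Property~\ref{prop:cutoff} and~\eqref{eq:mass},
\begin{equation}\label{eq:mu}
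\mu\le\nu,\qquad|\mu|\le L:=52n/\eps^2,\qquad(\nu-\mu)\{\|\s\|\ge\eps\}\le\theta n/\eps^2.
\end{equation}
Let $J=\lceil\log_2(1/\eps)\rceil$ and $r_j=2^{-j}$, so that $\eps/2\le r_J\le\eps$.

\begin{algo}[One atom of the estimator]\label{algo:atom}
Set $p_0=1$ and $\bm v_0=\bm0$. For $j=1,\dots,J$:
\begin{enumerate}
\item Draw a new weight $w_j$ with center $\bm v_{j-1}$ and radius $r_{j-1}$, and put $p_j=p_{j-1}w_j$.
\item Compute from $\hat R$ estimates $\hat Z_j$ and $\hat{\bm z}_j$ of $Z_j=\int p_j\,d\mu$ and $\bm z_j=\int\s\,p_j\,d\mu$.
\item Let $\bm v_j$ be the projection of $\hat{\bm z}_j/\hat Z_j$ onto $\B$, or $\bm0$ if $\hat Z_j=0$.
\end{enumerate}
Return the measure $\max(\hat Z_J,0)\,\delta_{\bm v_J}$.
\end{algo}

Until the end of this section, expectations are taken over the Gaussian vectors, conditionally on the data. Let $e_j=|\hat Z_j-Z_j|+\|\hat{\bm z}_j-\bm z_j\|$.

\begin{property}[Evaluation of the integrals]\label{prop:evaluation}
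There are $k\le Cb/\eps$ and $\eta\ge C^{-k}/d$ such that, if $\|\hat R-R_k\|_1\le\eta$, step 2 can be done in $C^k(nd)^C$ operations with $\E e_j\le\theta$ for every $j$.
\end{property}

\begin{proof}
Let $A_i$ and $\bm g_{i,l}$ be the matrix and the Gaussian vectors of $w_i$, and let $f(\s)$ be $1$ or a coordinate of $\s$. The polynomial $f(\s)H_\eps(\|\s\|^2)p_j(\s)$ is the product of $\|\s\|^4$, of the $jb$ squares $\langle A_i^\top\bm g_{i,l},\tilde\s\rangle^2$, and of
\[
f(\s)\,\frac{H_\eps(\|\s\|^2)}{\|\s\|^4}\prod_{i\le j}\frac{H_{r_{i-1}}(\|A_i\tilde\s\|^2)}{\|A_i\tilde\s\|^{2b}}.
\]
Each of $1$, $f(\s)$, $\|\s\|^2$ and $\|A_i\tilde\s\|^2$ is a quadratic form in $\tilde\s$, with a matrix of operator norm at most $3$. Expand the univariate polynomials. Since $\sum_i1/r_{i-1}\le2/\eps$, each term has at most $k\le Cb/\eps$ quadratic factors in all. We complete it to exactly $k$ factors with the constant $1=\tilde\s^\top\bm e_0\bm e_0^\top\tilde\s$. By~\eqref{eq:integrals}, $\int fp_j\,d\mu=\tr(R_kO)$, where
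\[
O=I\otimes I\otimes\Phi_j\otimes O',\qquad\Phi_j=\bigotimes_{i\le j}\bigotimes_{l\le b}A_i^\top\bm g_{i,l}\,\bm g_{i,l}^\top A_i.
\]
Here $O'$ is a linear combination of at most $2^k$ tensor products of symmetric matrices, and $\|O'\|_{\rm op}\le C^k$ by Property~\ref{prop:cutoff}. Our estimate is $\tr(\hat RO)$, and Property~\ref{prop:compression} gives its cost.

Write $\hat R-R_k=\sum_a\lambda_a\psi_a\psi_a^\top$ with orthonormal vectors $\psi_a$, which do not depend on the Gaussian draws. As $\Phi_j\succeq0$,
\[
\big|\tr\big((\hat R-R_k)O\big)\big|\le C^k\sum_a|\lambda_a|\,\psi_a^\top(I\otimes I\otimes\Phi_j\otimes I)\psi_a.
\]
Given the previous steps, the mean of $\Phi_j$ is $\Phi_{j-1}\otimes(A_j^\top A_j)^{\otimes b}\preceq3^b\,\Phi_{j-1}\otimes I$. By induction, $\E\Phi_j\preceq3^kI$. Summing over the $d+1$ choices of $f$, we find $\E e_j\le(d+1)C^k\eta$. It remains to choose $\eta$ so that this equals $\theta$.
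\end{proof}

The point $\bm v_j$ minimizes $\|\hat{\bm z}_j-\hat Z_j\bm v\|$ over $\bm v\in\B$. Comparing it with the barycenter $\bm z_j/Z_j\in\B$ shows that this minimum is at most $e_j$. Therefore
\begin{equation}\label{eq:barycenter}
\|\bm z_j-Z_j\bm v_j\|\le2e_j,
\end{equation}
an inequality that is trivial when $Z_j=0$.

\begin{property}[Localization]\label{prop:localization}
Let $\beta_j$ be the mass that $p_j\mu$ gives to $\{\|\s-\bm v_j\|>r_j\}$. Under the assumption of Property~\ref{prop:evaluation},
\[
\E\beta_J\le16\,\theta\,(1+nL)/\eps.
\]
\end{property}

\begin{proof}
We have $\beta_0=0$. Fix $j\ge1$ and write $r=r_{j-1}$. Let $a_i$ and $a_i'=a_iw_j(\s_i)$ be the masses of $\s_i$ under $p_{j-1}\mu$ and $p_j\mu$. Let $S$ be the set of indices $i$ with $\|\s_i-\bm v_{j-1}\|\le r$. By Property~\ref{prop:weights}(i), the indices outside $S$ contribute at most $\E\beta_{j-1}$ to $\E\beta_j$.

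For $i\in S$, let $F_i$ be the set of indices $l$ with $\|\s_i-\s_l\|>r/4$. If $Z_j>0$, then~\eqref{eq:barycenter} gives
\[
\|\s_i-\bm v_j\|\le\frac{2e_j}{Z_j}+\sum_l\frac{a_l'}{Z_j}\|\s_i-\s_l\|\le\frac r4+\frac2{Z_j}\Big(e_j+\sum_{l\in F_i}a_l'\Big).
\]
Since $\sum_ia_i'=Z_j$ and $a_i'a_l'/Z_j\le\sqrt{a_i'a_l'}$, it follows that
\[
\frac r4\sum_{i\in S}a_i'\,\mathbf 1_{\|\s_i-\bm v_j\|>r/2}\le2e_j+2\sum_{i\in S}\sum_{l\in F_i}\sqrt{a_i'a_l'}.
\]
This also holds if $Z_j=0$. By Property~\ref{prop:weights}(ii), the conditional mean of the double sum, given the previous steps, is at most $\theta(\sum_i\sqrt{a_i})^2\le\theta nZ_{j-1}$, where $Z_0=|\mu|$. As $\E Z_{j-1}\le L$, we obtain
\[
\E\beta_j\le\E\beta_{j-1}+8\theta(1+nL)/r_{j-1}.
\]
Summing over $j$ concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $b=\lceil C_0\ln(n/\delta)\rceil$, for an absolute constant $C_0$ fixed below. Run Algorithm~\ref{algo:compression} once, with the values of $k$ and $\eta$ from Property~\ref{prop:evaluation}, and assume that it succeeds. Let $\hat\nu$ be the average of $M=\lceil3^{Jb}\theta^{-2}\rceil$ independent outputs of Algorithm~\ref{algo:atom}. As $M\le C^k$ and $k\le Cb/\eps$, the total cost is at most $d^C(n/\delta)^{C/\eps}$.

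Let $p^{(t)},Z^{(t)},\bm z^{(t)},\bm v^{(t)}$ be the final values in the $t$-th run. Define a measure on pairs $(\s,\bm v)$ by
\[
\gamma=\frac1M\sum_t(p^{(t)}\mu)\otimes\delta_{\bm v^{(t)}},
\]
and call its marginals $\gamma_1$ and $\gamma_2$. Consider the total error
\begin{equation}\label{eq:total}
\begin{split}
\Xi={}&(\nu-\mu)\{\|\s\|\ge\eps\}+|\gamma_1-\mu|+|\gamma_2-\hat\nu|\\
&+\gamma\{\|\s-\bm v\|>\eps\}+\frac1M\sum_t\|\bm z^{(t)}-Z^{(t)}\bm v^{(t)}\|.
\end{split}
\end{equation}
The first term is bounded in~\eqref{eq:mu}. By successive conditioning, $1-J\theta\le\E p_J(\s)\le1$ and $\E p_J(\s)^2\le3^{Jb}$, so the second term has mean at most $L(J+1)\theta$. The third and fifth terms have means at most $\theta$ and $2\theta$, by Property~\ref{prop:evaluation} and~\eqref{eq:barycenter}. The fourth is controlled by Property~\ref{prop:localization}. Thus $\E\Xi\le C\theta n^2\eps^{-3}$. Since $\delta\le\eps\le1/2$, a large enough $C_0$ makes this smaller than $10^{-4}\delta^2$. Counting the possible failure of the compression, we have
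\begin{equation}\label{eq:event}
\Xi\le\delta^2/100\quad\text{with probability at least }0.98.
\end{equation}

On this event, both inequalities of point (i) follow from $\mu\le\nu$ and from
\[
\gamma_2(A)\le\gamma_1(A^\eps)+\gamma\{\|\s-\bm v\|>\eps\},\qquad\gamma_1(A)\le\gamma_2(A^\eps)+\gamma\{\|\s-\bm v\|>\eps\}.
\]

For the other points, we use two couplings. Attaching one Gamma variable to each atom of $\gamma$ gives
\begin{equation}\label{eq:coupling1}
W_2(\mathcal G_d(\gamma_1),\mathcal G_d(\gamma_2))^2\le\int\|\s-\bm v\|^2d\gamma+\Big\|\int(\s-\bm v)\,d\gamma\Big\|^2.
\end{equation}
For two finitely atomic measures $\sigma,\sigma'$ on $\B$, sharing the part that corresponds to $\sigma\wedge\sigma'$ gives
\begin{equation}\label{eq:coupling2}
W_2(\mathcal G_d(\sigma),\mathcal G_d(\sigma'))^2\le|\sigma-\sigma'|+|\sigma-\sigma'|^2.
\end{equation}
In both bounds, the last term comes from the means.

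Under the assumption of (ii), $|\nu-\gamma_1|+|\hat\nu-\gamma_2|\le\Xi$. The right side of~\eqref{eq:coupling1} is at most $\eps^2(|\nu|+\Xi)+4\Xi+\Xi^2$. The triangle inequality bounds the distance in (ii) by $\eps\sqrt{|\nu|}+6\sqrt\Xi$, as required.

Under the assumption of (iii), at most one atom lies within $\eps$ of $\bm v^{(t)}$. Let $\beta^{(t)}$ be the mass of the other atoms under $p^{(t)}\mu$. Isolating this atom in $\bm z^{(t)}-Z^{(t)}\bm v^{(t)}=\int(\s-\bm v^{(t)})p^{(t)}d\mu$, we get
\[
\int\|\s-\bm v^{(t)}\|\,p^{(t)}d\mu\le\|\bm z^{(t)}-Z^{(t)}\bm v^{(t)}\|+4\beta^{(t)}.
\]
Hence $\int\|\s-\bm v\|\,d\gamma\le4\Xi$, and $|\int f\,d(\hat\nu-\nu)|\le5\Xi$. The right side of~\eqref{eq:coupling1} is now at most $9\Xi$, and the Wasserstein distance is at most $6\sqrt\Xi\le\delta$.
\end{proof}

\section{Performance limits}\label{sec:limits}

Both lower bounds rest on the classical device of matching moments.

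\begin{property}[Matching moments]\label{prop:matching}
Let $0<h\le1/2$ and $m\ge1$. There are probability measures $\pi_0,\pi_1$ on $[-1,1]$, with at most $2m+3$ atoms each and the same moments up to order $2m+1$, such that $\pi_0\{0\}\ge e^{-3mh}$ and $\pi_1((-h,h))=0$.
\end{property}

\begin{proof}
Let $y_0,\dots,y_m$ be the extremal points of the Chebyshev polynomial of degree $m$ of the interval $[h^2,1]$. Let $\lambda_0,\dots,\lambda_m$ be the values at $0$ of the associated Lagrange polynomials. They alternate in sign, so that
\[
\sum_j|\lambda_j|=T_m\Big(\frac{1+h^2}{1-h^2}\Big)\le\Big(\frac{1+h}{1-h}\Big)^m\le e^{3mh}.
\]
The signed measure $\delta_0-\frac12\sum_j\lambda_j(\delta_{\sqrt{y_j}}+\delta_{-\sqrt{y_j}})$ annihilates all polynomials of degree at most $2m+1$. Its positive and negative parts have the same mass, which is at most $e^{3mh}$. We normalize them.
\end{proof}

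We also note that if
\begin{equation}\label{eq:incompatible}
\|\s\|\ge\eps,\qquad\nu_0\{\s\}>2\delta,\qquad\nu_1(\{\s\}^{2\eps})=0
\end{equation}
for some $\s$, then no measure is $(\eps,\delta)$-accurate for both $\nu_0$ and $\nu_1$.

\begin{theorem}[The exponent $1/\eps$ is necessary]\label{thm:lower}
Let $0<\delta\le\eps\le1/40$ and $n\ge3+\eps^{-1}\ln(1/\delta)$. An estimator that is $(\eps,\delta)$-accurate with probability at least $0.9$ for every $\X\in\mathcal C_{d,n}$ needs at least $\frac15(3\delta)^{-1/(40\eps)}$ observations. This holds already for positive noiseless data in dimension one.
\end{theorem}

\begin{proof}
Apply Property~\ref{prop:matching} with $h=17\eps$ and $m=\lfloor\ln(1/(3\delta))/(3h)\rfloor$. Let $\nu_0,\nu_1$ be the images of $\pi_0,\pi_1$ under $x\mapsto s=2/(3-x)\in[1/2,1]$. The derivative of this map is at least $1/8$, so~\eqref{eq:incompatible} holds at $s=2/3$. Both Gamma convolutions belong to $\mathcal C_{1,n}$.

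We compare them through the representation of Moschopoulos~\cite{moschopoulos}. With $u=(1+x)/4\in[0,1/2]$ and $z=1/(1+t/2)$, we have $1/(1+ts)=z(1-u)/(1-uz)$. The Laplace transform of $\mathcal G_1(\nu_i)$ is therefore
\[
z\exp\Big(\sum_{j\ge1}\lambda_{i,j}(z^j-1)\Big),\qquad\lambda_{i,j}=\frac1j\int u^j\,d\pi_i.
\]
This is a Gamma law with scale $1/2$ and random shape $1+\sum_jjN_j$, where the $N_j$ are independent Poisson variables with means $\lambda_{i,j}$. The two sequences of means agree for $j\le2m+1$, and are bounded by $2^{-j}$. The two laws can thus be coupled so as to differ with probability at most $4^{-m}$.

An accurate estimator distinguishes them with error at most $0.1$ on each side. Its sample size $N$ then satisfies $N4^{-m}\ge0.8$. Since $\ln4/51>1/40$, the result follows.
\end{proof}

When the assumptions of Theorem~\ref{thm:lower} hold and $\delta\le1/n$, the two bounds match: apart from the factor $d^C$, both the sample complexity and the computational complexity are $\delta^{-\Theta(1/\eps)}$.

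The next result explains why we project the compressed moments rather than the data. It concerns the uniform directions used in~\cite{laverny}.

\begin{theorem}[Uniform projections of the data]\label{thm:uniform}
For all large $d$, there are positive noiseless $\X,\X'\in\mathcal C_{d,2d}$ with the following properties. No measure is $(1/40,1/d)$-accurate for both of their Thorin measures. Yet, for all $\bm a\in[0,1]^d$ outside a set of volume $e^{-cd}$, the laws of $\langle\bm a,\X\rangle$ and $\langle\bm a,\X'\rangle$ are within $d^{-c\ln d}$ in total variation.
\end{theorem}

\begin{proof}
Take $h=1/2$ and $m=\lfloor\frac23\ln(d/3)\rfloor$ in Property~\ref{prop:matching}. Let $X_1$ and $X_1'$ have as Thorin measures the images of $\pi_0$ and $\pi_1$ under $x\mapsto(3+x)/4$. Let all other coordinates be independent standard exponential variables. Then~\eqref{eq:incompatible} holds at $\s=(3/4,0,\dots,0)$. The variables $X_1$ and $X_1'$ have the same cumulants, and hence the same moments, up to order $m$. Both are stochastically smaller than a standard exponential variable, so their $m$-th moments are at most $m!$.

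Outside a set of volume $e^{-cd}$, at least $d/4$ of the coordinates $a_2,\dots,a_d$ exceed $1/2$. We can then split $\sum_{j\ge2}a_jX_j$ into $m$ independent groups, each of variance at least $d/(32m)$. A log-concave density with variance $\sigma^2$ is unimodal and bounded by $1/\sigma$, so its derivative has $L^1$ norm at most $2/\sigma$. Putting one derivative on each group, the density $f$ of the sum satisfies
\[
\|f^{(m)}\|_{L^1}\le(12\sqrt{m/d})^m.
\]
Expand $f(\cdot-a_1X_1)$ and $f(\cdot-a_1X_1')$ by Taylor's formula in $L^1$, and take expectations. The terms of order less than $m$ agree, and each remainder has norm at most $\|f^{(m)}\|_{L^1}$. This gives the bound.
\end{proof}

Bounded statistics of such projections, known only up to an inverse polynomial error, thus cannot tell these two models apart. Theorem~\ref{thm:main} does so in time polynomial in $d$.

\section{Conclusion}\label{sec:conclusion}

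At any fixed resolution, the Thorin measure of a normalized Gamma convolution can be estimated at a cost polynomial in the dimension and in the number of atoms. No assumption on the arrangement of the atoms is needed. The Gamma law enters through the factorial growth of its cumulants, which makes Thorin moments of logarithmic order accessible from polynomially many observations.

Our constants are large, and we report no numerical experiment. The results also leave three questions open. For a fixed $\delta$, Theorem~\ref{thm:lower} does not exclude a cost whose degree in $n$ is independent of $\eps$. We do not know whether atoms of very different sizes can all be located to a fixed relative precision in polynomial time. Finally, we do not know whether the Wasserstein distance of Theorem~\ref{thm:law} can be replaced by the total variation distance.

\appendix

\section{Estimation of the distribution}

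We use the following inequality of Ledoux, Nourdin and Peccati~\cite{lnp}. Let $\bm\xi$ be a centered random vector and $S$ a random matrix such that $\E[\bm\xi f(\bm\xi)]=\E[S\nabla f(\bm\xi)]$ for all smooth test functions $f$. Then
\[
W_2(\bm\xi,\mathcal N(\bm0,I))^2\le\E\|S-I\|^2.
\]
It is stated there for $S$ a function of $\bm\xi$, and the general case follows by conditioning.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Apply Theorem~\ref{thm:main} with $\delta=\eps$, and work on the event~\eqref{eq:event}. Put $r=\eps^{1/3}$, so that $\eps\le r/2$. Let $\hat\nu'$ be the restriction of $\hat\nu$ to $\{\|\bm v\|>r\}$. Let $\gamma'$ be the restriction of $\gamma$ to $\{\|\s-\bm v\|\le\eps,\ \|\bm v\|>r\}$, with marginals $\gamma_1',\gamma_2'$, and let $\nu'=\nu\wedge\gamma_1'$. From~\eqref{eq:total},
\[
|\nu'-\gamma_1'|\le\Xi,\qquad|\hat\nu'-\gamma_2'|\le\Xi,\qquad(\nu-\nu')\{\|\s\|>2r\}\le\Xi.
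\]
The measure $\nu'$ is carried by $\{\|\s\|\ge r/2\}$, so~\eqref{eq:mass} gives $|\gamma'|\le4d/r^2+\Xi$.

Let $\bm\xi'$ and $\hat{\bm\xi}'$ be the centered Gamma convolutions associated with $\nu'$ and $\hat\nu'$. The couplings~\eqref{eq:coupling1} and~\eqref{eq:coupling2}, without their mean terms, give
\[
W_2(\bm\xi',\hat{\bm\xi}')\le\eps\sqrt{|\gamma'|}+2\sqrt\Xi\le Cr^2\sqrt d.
\]
In the same way,
\[
\|\V(\bm\xi')-\V(\hat{\bm\xi}')\|_1\le2\eps|\gamma'|+2\Xi\le Crd.
\]

In law, $\X-\E\X=\bm\xi'+\bm\xi$ with independent terms. Here $\bm\xi$ gathers the Gaussian noise and the Gamma convolution of $\nu-\nu'$, and its covariance is $V\preceq I$. Let $G_i'$ be its Gamma variables. A Gamma variable of shape $\alpha$ satisfies $\E[(G-\alpha)f(G)]=\E[Gf'(G)]$. Hence $S=\V(\bm W)+\sum G_i'\s_i\s_i^\top$ satisfies the identity above for $\bm\xi$, and
\[
\E\|S-V\|^2=\int\|\s\|^4\,d(\nu-\nu')\le4r^2d+\Xi\le5r^2d.
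\]
Add to $\bm\xi$ an independent $\mathcal N(\bm0,\lambda I)$ vector, with $\lambda=r^{2/3}$, and apply the inequality of~\cite{lnp} after multiplication by $(V+\lambda I)^{-1/2}$. We get
\[
W_2(\bm\xi,\mathcal N(\bm0,V))\le2\sqrt{\lambda d}+Cr\sqrt d/\lambda\le Cr^{1/3}\sqrt d.
\]

The centered coordinates of $\X$ have fourth moments at most $9$. With $Cd^2/r^2$ more observations, the empirical mean $\hat{\bm m}$ and covariance $\hat\Sigma$ have Euclidean errors at most $r$, with probability at least $0.99$. Let $\hat V$ be the positive part of $\hat\Sigma-\V(\hat{\bm\xi}')$. As $V\succeq0$, taking the positive part at most doubles the trace distance to $V$, so $\|\hat V-V\|_1\le Crd$. By the Powers--St{\o}rmer inequality,
\[
W_2(\mathcal N(\bm0,V),\mathcal N(\bm0,\hat V))^2\le\|V^{1/2}-\hat V^{1/2}\|^2\le\|V-\hat V\|_1\le Crd.
\]
Let $\hat\X$ be the sum of $\hat{\bm\xi}'$ and an independent $\mathcal N(\hat{\bm m},\hat V)$ vector. Adding the errors gives $W_2(\hat\X,\X)\le Cr^{1/3}\sqrt d=C\eps^{1/9}\sqrt d$.
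\end{proof}

\section{Non-atomic Thorin measures}

\begin{proof}[Proof of Theorem~\ref{thm:rays}]
We run the same algorithm with parameters $(\eps/2,\delta/2)$ and a larger bound $n'$ on the number of atoms. Take $b=\lceil C_1\ln(n/\delta)\rceil$, and let $k\le Cb/\eps$ be the corresponding order.

Cut each ray into segments on which $\lfloor2\|\s\|/\eps\rfloor$ is constant. By Richter's theorem~\cite{richter}, the integrals of $q$ integrable functions against a positive measure are reproduced by a positive measure with at most $q$ atoms. On each segment, we can thus replace $\nu$ by at most $2k+1$ atoms of this segment, keeping the integrals of $\|\s\|^p$ for $2\le p\le2k$. We also keep the mass when it is finite, which is always the case away from the origin. The resulting measure $\nu'$ has at most $n'=Cnb/\eps^2$ atoms, and the same tensors $\bm\tau_2,\dots,\bm\tau_{2k}$ as $\nu$. Since $\delta\le\eps$, a large enough $C_1$ ensures that $b\ge C_0\ln(2n'/\delta)$.

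The proof of Property~\ref{prop:variance} does not require $\nu$ to be atomic. That of Property~\ref{prop:compression} only uses the ranks and traces of the matrices $R_j$, which are those of $\nu'$. The analysis of Section~\ref{sec:projections} applies to any atomic measure on $\B$ with $\bm\tau_2\preceq I$ whose matrix $R_k$ is close to $\hat R$. The output is therefore $(\eps/2,\delta/2)$-accurate for $\nu'$ with probability at least $0.98$.

Each segment has length at most $\eps/2$. Its mass under $\nu'$ is at most its mass under $\nu$, with equality on $\{\|\s\|\ge\eps/2\}$. Hence
\[
\nu'(A^{\eps/2})\le\nu(A^\eps),\qquad\nu\big(A\cap\{\|\s\|\ge\eps\}\big)\le\nu'\big(A^{\eps/2}\cap\{\|\s\|\ge\eps/2\}\big),
\]
and the output is $(\eps,\delta)$-accurate for $\nu$.
\end{proof}

\end{document}
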